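# ERRORS MULTIPLY IN MULTI-MODAL GRAPHS: OPTIMAL RECOVERY OF CONSENSUS CLUSTERS FROM INDEPENDENT MODALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much is gained by clustering several graphs together, when each graph has its own clusters and the goal is to recover their intersections. A graph whose clusters have inner expansion $\varphi$ and outer expansion $\epsilon$ determines them up to an $O(\eta)$ fraction of the vertices, where $\eta=\epsilon/\varphi$. Earlier guarantees for several such graphs add or average these fractions. We prove that the fractions multiply when the modalities are independent given their clusters, even if every graph is a relabelled worst-case graph. Two consensus clusters are confused at rate $\prod_i\eta_i$, taken over the modalities that separate them. A polynomial-time algorithm attains this rate without knowing the number of consensus clusters or how the modalities are related. For fixed numbers of modalities and clusters, a lower bound matches it up to a constant factor, whatever the pattern of intersections.

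## 1 INTRODUCTION

A multi-modal graph consists of several graphs on one vertex set, each with its own clusters. The non-empty intersections of these clusters are the *consensus clusters* (Anonymous, 2027). Extra modalities should correct one another's mistakes, and the experiments of Anonymous (2027) show such a gain. Outside block models, the available theory does not explain it. The error bounds are sums or averages of the unimodal bounds, so they are never better than the bound for the best single graph. This leaves a basic question: how much more accurately can several well-clustered graphs be clustered together than apart?

Nothing is gained from copies of one graph, so some independence is needed. We assume, as in co-training, that the modalities are independent given their clusters, and that vertex names carry no information. The edges within a graph may depend on one another arbitrarily.

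We show that each modality is then worth as much as a source that reveals most labels, withholds a fraction of order $\eta_i$, and *never gives a wrong label*. For fixed numbers of modalities and clusters, the optimal misclassification rate has the following order.

| Relation between the modalities | Optimal rate |
|---|---|
| $\ell$ modalities with the same clusters | $\eta_1\eta_2\cdots\eta_\ell$ |
| Four equal groups, seen through their three bisections | $\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3$ |
| Two bisections that disagree on a small fraction $\delta$ | $\eta_1\eta_2+\delta(\eta_1+\eta_2)$ |

These rates are well below what voting achieves. With $\ell$ equally good graphs, a majority vote errs at rate $\eta^{\lceil \ell/2\rceil}$, so a second graph does not help. To reach $\eta^\ell$, an algorithm must recognise when one modality is right and all the others are wrong. Moreover, a single graph need not indicate where it is wrong, since a misclassified vertex can be far from every cut edge. Our algorithm tests whether the label proposed by the other modalities can be extended to a large, well-connected set.

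## 2 RELATED WORK

Anonymous (2027) applies $k$-means to concatenated spectral embeddings, and states an error bound proportional to a weighted average of the unimodal bounds of Macgregor & Sun (2022), which refine those of Peng et al. (2017). We take the problem from that paper but use none of its results. Gao et al. (2026) recover the same joint clusters with error at most the sum of the unimodal errors. These two works assume neither independence nor inner expansion, and Section 3 explains why a product bound needs both. Gains from several views are known for stochastic block models (Paul & Chen, 2016; Cohen-Addad et al., 2024), where all edges are independent.

The closest work is that of Fichtenberger et al. (2025). They combine one worst-case graph with labels corrupted independently with probability $\delta$, and obtain the rate $O(\epsilon\delta\log(1/\delta))$ in sublinear time when $\varphi$ and the number of clusters are constant. We use their insight that expansion connects misclassified vertices to their true cluster through other misclassified vertices. In our problem the side information comes from other graphs. It describes different clusters, and its errors are dependent and have an unknown rate.

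Letting views label one another goes back to Blum & Mitchell (1998), and to Kumar & Daumé (2011) for spectral clustering. We also adapt several standard tools: cut counting by a random process (Karger & Stein, 1996; compare the count of connected sets by Fomin & Villanger, 2012), cut improvement (Andersen & Lang, 2008), expander trimming (Saranurak & Wang, 2019), the capacity bound for survival on trees (Lyons, 1992), and the step-up rule of Benjamini & Hochberg (1995).

## 3 PRELIMINARIES

Let $G$ be a graph on a set $V$ of $n$ vertices, with non-negative weights $w$. We write $w(S,T)$ for the weight between disjoint sets, $\partial S=w(S,V\setminus S)$, and $\lambda_j(G)$ for the $j$-th smallest eigenvalue of the Laplacian $L$. A partition $S_1,\dots,S_\kappa$ is a *$(\varphi,\epsilon)$-clustering* if, for every $a$,

$$\frac n{2\kappa}\le |S_a|\le \frac{2n}\kappa,\qquad \partial S_a\le\epsilon|S_a|,\qquad w(R,S_a\setminus R)\ge\varphi|R|\ \text{ for } R\subseteq S_a,\ |R|\le \frac{|S_a|}2 .$$

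For regular graphs of degree one, these are the usual conductance conditions. Applying the last condition in each cluster gives

$$\partial P\ge\varphi|P|\quad\text{for every }P\subseteq V\text{ with }|P|\le n/(4\kappa).\tag{1}$$

There are $\ell$ modalities. Modality $i$ has a fixed unknown partition $S^{(i)}_1,\dots,S^{(i)}_{k_i}$ and a random graph $G^{(i)}$. Throughout, $c_0>0$ is a sufficiently small absolute constant, and we assume the following.

**(A1)** The partition of modality $i$ is always a $(\varphi_i,\epsilon_i)$-clustering of $G^{(i)}$, and $\epsilon_i\le c_0\min\{\varphi_i,\lambda_{k_i+1}(G^{(i)})\}$. We set $\eta_i=\epsilon_i/\varphi_i$.

**(A2)** The graphs are independent, and the law of $G^{(i)}$ is invariant under the permutations of $V$ that preserve every $S^{(i)}_a$.

For example, an adversary may choose any graphs satisfying (A1), after which each graph is relabelled at random within its clusters. Inner expansion cannot be dropped. If each of two graphs consists of two disjoint cliques on an independently perturbed bisection, their disagreements cannot be resolved, although both have a large eigen-gap.

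Let $\mathcal C_1,\dots,\mathcal C_k$ be the consensus clusters in non-increasing order of size. Let $D(s,t)\subseteq[\ell]$ be the set of modalities that separate $\mathcal C_s$ from $\mathcal C_t$. Our central quantity is

$$\mathcal E\triangleq\sum_{s=2}^k|\mathcal C_s|\cdot\max_{t<s}\prod_{i\in D(s,t)}\eta_i .$$

The distance between two partitions is the number of vertices misclassified under the best matching of their parts. It is a metric, and $\mathrm{err}$ denotes the distance from an algorithm's output to the consensus partition. Algorithms use exact real arithmetic, including for eigenvectors and random sampling.

When discussing one modality we drop the index $i$ and write $\kappa$ for $k_i$. The eigenvalue condition is used only through the following result.

**Lemma 3.1** (Sinop, 2016, Theorem 3.2 with Propositions 2.1 and 2.6)**.** *Let $\Gamma$ have the normalised indicator vectors of $S_1,\dots,S_\kappa$ as columns. Given an orthogonal projection $\Pi$ of rank $\kappa$ with $\|(I-\Pi)\Gamma\|_2^2\le\gamma$, one can find in polynomial time disjoint sets $\tilde S_1,\dots,\tilde S_\kappa$ such that, after reordering, $|\tilde S_a\triangle S_a|=O(\sqrt\gamma)\,|\tilde S_a\cup S_a|$ for every $a$.*

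One minimum cut per cluster sharpens this (Appendix B.1).

**Lemma 3.2.** *Under (A1), one can compute in polynomial time a labelling $\tau:V\to[\kappa]\cup\{\perp\}$ that, after renaming its labels, is wrong on at most $4\eta|S_a|$ vertices of every $S_a$.*

No step of our algorithm depends on the names of the labels, so in the analysis we name them after the true clusters.

## 4 RELATING THE CONSENSUS PARTITION TO ITS RIVALS

This section gives a structural reason for the product rule.

### 4.1 The Structure Theorem for One Graph

If the only uncertain vertices of $S_a$ were a fixed set of size $10\eta|S_a|$, then at most a $(10\eta)^t$ fraction of the $t$-subsets of $S_a$ could change cluster. Such a set need not exist, but the same count always holds.

**Lemma 4.1.** *Let $S_1,\dots,S_\kappa$ be a $(\varphi,\epsilon)$-clustering with $\eta\le c_0$. Every $(\varphi,\epsilon)$-clustering $Y_1,\dots,Y_\kappa$ of the same graph can be indexed so that $|S_a\setminus Y_a|\le4\eta|S_a|$ for all $a$. For all $a$ and $t$, at most $(10\eta)^t\binom{|S_a|}t$ sets of size $t$ arise as $S_a\setminus Y_a$ in this way.*

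### 4.2 The Structure Theorem for Multi-Modal Graphs

The *signature* of a vertex is the vector of its $\ell$ labels. A *rival* consists of a $(\varphi_i,\epsilon_i)$-clustering of each $G^{(i)}$ into $k_i$ parts, indexed as in Lemma 4.1, that uses only signatures of true consensus clusters. Let $\Delta$ be the largest number of vertices whose signature is changed by a rival.

**Theorem 1.** *Let $\mathcal D_s=\{D(s,t):t\ne s\}$ and $\mathcal W=\sum_s|\mathcal C_s|\sum_{D\in\mathcal D_s}\prod_{i\in D}(10\eta_i)$.*

1. *Under (A1) and (A2), it holds that $\mathbb E\,2^\Delta\le e^{2\mathcal W}$.*
2. *If the joint law of the graphs has Kullback–Leibler divergence at most $I$ from a law satisfying (A1) and (A2), then $\mathbb E\Delta\le(2\mathcal W+I)/\ln2$.*

Thus every rival is close to the truth, and each bit of dependence between the modalities adds at most one vertex to the bound. The proofs are in Appendix A.

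## 5 MULTI-MODAL GRAPH CLUSTERING ALGORITHM

Theorem 1 gives no efficient algorithm, and it refers to the unknown set of signatures. We now address both points. For $B\subseteq[\ell]$, let $e(B)$ be the total size of the clusters $\mathcal C_s$ for which some $t<s$ has $D(s,t)\subseteq B$. This is the error of the best rule that predicts the consensus cluster from the *true* labels of the modalities outside $B$.

**Theorem 2** (Main Theorem)**.** *Assume (A1) and (A2), $\ell\le\log_2n$, and $|\mathcal C_k|\ge12\log_2n$. There are an absolute constant $C$ and a randomised polynomial-time algorithm that, given the graphs and the numbers $k_i,\varphi_i,\epsilon_i$, returns a partition with*

$$\mathbb E\,\mathrm{err}\ \le\ \sum_{B\subseteq[\ell]}|B|!\;e(B)\prod_{i\in B}(C\eta_i)+\frac1n\ \le\ (2C\ell)^\ell\,\mathcal E+\frac1n .$$

*If all modalities have the same clusters, a variant achieves $\mathbb E\,\mathrm{err}\le n\prod_{i=1}^\ell(C\eta_i)+1/n$.*

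The constant does not depend on the degrees, the expansions or the numbers of clusters. The consensus clusters may have very different sizes, and $k$ is not an input. If $\ell$ is fixed, all $\eta_i\le\eta$, and any two consensus clusters are separated by $d$ modalities, the error is $O(\eta^dn)+1/n$. The last statement gives exact recovery with probability at least $1-2/n$ once $\prod_i(C\eta_i)\le n^{-2}$.

### 5.1 Main Algorithm

The algorithm is built from a procedure $\mathrm{Refine}(G,\mathcal Z)$, which labels one graph with the help of a partition $\mathcal Z$ of $V$. Call a cell of $\mathcal Z$ *large* if it has at least $6\log_2n$ vertices, and *small* otherwise. Define

$$\mathrm{loss}(\mathcal Z)\triangleq\sum_{Z\text{ large}}\Big(|Z|-\max_a|Z\cap S_a|\Big)+\sum_{Z\text{ small}}|Z| .$$

**Lemma 5.1** (Contraction)**.** *Let $G$ be one of the modalities and $\mathcal Z$ any fixed partition. Then $\mathrm{Refine}(G,\mathcal Z)$ runs in polynomial time. There is a failure event of probability at most $2n^{-5}$ such that, for an absolute constant $C_1$,*

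$$\mathbb E\big[\#\{\text{wrong labels}\}\cdot\mathbf 1\{\text{no failure}\}\big]\le C_1\eta\cdot\mathrm{loss}(\mathcal Z).$$

The procedure is not told $\mathrm{loss}(\mathcal Z)$. Since the bound is linear, it applies to any random $\mathcal Z$ independent of $G$. Algorithm 1 preserves this independence by never using a graph to build its own side information.

**Algorithm 1** Multi-Modal Graph Clustering

1. Set $\mathcal Z_\emptyset=\{V\}$.
2. For every non-empty $A\subseteq[\ell]$, in order of increasing size:
   - compute $x^A_i=\mathrm{Refine}(G^{(i)},\mathcal Z_{A\setminus\{i\}})$ for each $i\in A$, with fresh randomness;
   - let $\mathcal Z_A$ group the vertices $v$ by the vector $(x^A_i(v))_{i\in A}$.
3. Return $\mathcal Z_{[\ell]}$.

### 5.2 Testing a Vertex

For the rest of this section, scale the weights so that $\varphi=1$ and $\epsilon=\eta$. If $8\eta n/\kappa<1$, the labelling $\tau$ is exact. We therefore assume otherwise and set $N=\lfloor n/(8\kappa)\rfloor$, so that

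$$1/(128\eta)\le N\le|S_a|/4\quad\text{for all }a.\tag{2}$$

Suppose that the side information proposes a set $\Sigma$ as a cluster. We test a vertex $v\in\Sigma$ by a branching process with a parameter $K\ge1$. Each node carries a sequence $\pi=(v_1,\dots,v_j)$ of distinct vertices, and the root carries $(v)$. Put

$$P_i=\{v_1,\dots,v_i\},\qquad\beta_j=\min_{i\le j}\partial P_i,\qquad\mu_0=K,\qquad\mu_j=\min\{K,\beta_j\}.$$

If $j<N$ then, independently for every $u\notin P_j$, the node has a Poisson number of children carrying $\pi u$, with mean

$$\nu(\pi,u)=\frac{\mu_j}{\mu_{j-1}}\cdot\frac{w(P_j,u)}{\partial P_j}\cdot\Lambda_j(u),\qquad
\Lambda_j(u)=\begin{cases}4K&u\in\Sigma,\\ 1/8&u\notin\Sigma,\ j\ge2,\\ 0&u\notin\Sigma,\ j=1.\end{cases}$$

The denominators are positive by (1). Let $q_K(v,\Sigma)$ be the probability that the tree has at least $N$ nodes. A simulation can stop at $N$ nodes, so it takes polynomial time.

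The process grows inside $\Sigma$ and can cross short gaps in it. The factors $\mu_j/\mu_{j-1}$ telescope, and charge once for the narrowest cut along the way. Members of a true cluster pass the test at a level $K(v)$ that is small on average.

**Lemma 5.2.** *For every cluster $S_b$ there are numbers $K(v)\in\{1,2,4,\dots\}$, $v\in S_b$, with $\sum_{v:K(v)>1}K(v)\le8\eta|S_b|$ and the following property. Let $X$ be a uniformly random subset of $S_b$ of size $\delta|S_b|$, and fix $v\in S_b$. With probability at least $1-66K(v)\delta$, every $\Sigma\supseteq S_b\setminus X$ satisfies $q_{K(v)}(v,\Sigma)\ge1/9$.*

In contrast, vertices placed in $\Sigma$ by random mistakes seldom pass.

**Lemma 5.3.** *Let $X$ be a uniformly random subset of $S_a$ of size $\delta|S_a|$, and let $K^*\delta\le1/32$. Call $v\in X$ deceptive if $q_K(v,\Sigma)\ge1/18$ for some $1\le K\le K^*$ and some $\Sigma$ with $\Sigma\cap S_a\subseteq X$. The expected number of deceptive vertices is at most $5000\eta|X|$.*

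### 5.3 Choosing the Threshold

These lemmas suggest accepting the vertices that pass at a level below about $1/\delta$. Since $\delta$ is unknown, we infer the threshold from the number of rejections. Let $\theta=n/(128\kappa)$.

**Algorithm 2** $\mathrm{Refine}(G,\mathcal Z)$

1. Compute $\tau$ by Lemma 3.2, presenting the vertices in uniformly random order. If $8\eta n/\kappa<1$, return $\tau$.
2. For each $b\in[\kappa]$, let $\Sigma_b$ be the union of the large cells in which the fraction of vertices with $\tau=b$ exceeds $1/2$. Let $o_b$ be the total size of the large cells in which this fraction lies in $(1/4,1/2]$.
3. The *candidates* for $b$ are the vertices $v\in\Sigma_b$ with $\tau(v)\ne b$. For each candidate and each $K\in\{1,2,4,\dots\}$ with $K\le n$, estimate $q_K(v,\Sigma_b)$ by $O(\log n)$ simulations. Let $\mathrm{score}(v)$ be the least $K$ whose estimate is at least $1/12$, or $n$ if there is none.
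4. Let $r_b$ be the largest integer $r\ge0$ such that at least $r$ candidates for $b$ satisfy $\mathrm{score}(v)\,(r+o_b)\ge\theta$. *Reject* the candidates with $\mathrm{score}(v)\,(r_b+o_b)\ge\theta$.
5. Give label $b$ to the vertices of $\Sigma_b$ that are not rejected. Every remaining vertex $v$ gets $\tau(v)$.

By maximality, exactly $r_b$ candidates for $b$ are rejected. Appendix B proves Lemmas 5.1–5.3 and Theorem 2.

## 6 LOWER BOUND

**Theorem 3.** *Fix any $\ell$ partitions satisfying the size condition of Section 3, and positive parameters with $\epsilon_i/\varphi_i=\eta_i\le c_0$. Suppose that $t<s$ and*

$$m\triangleq|\mathcal C_s|\prod_{i\in D(s,t)}(\eta_i/30)\ge32.$$

*For every algorithm, efficient or not, there is an instance satisfying (A1) and (A2), with these partitions up to a common renaming of the vertices, on which $\mathbb E\,\mathrm{err}\ge m/6$.*

Choosing the largest term of $\mathcal E$ gives $m\ge30^{-\ell}\mathcal E/k$. Hence, for fixed $\ell$ and $k$ and under the conditions of Theorem 2, the minimax error is $\Theta(\mathcal E)$ whenever $\mathcal E$ exceeds a constant. The proof is in Appendix C.

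## 7 CONCLUSIONS

For independent well-clustered modalities, the misclassification rates multiply over the modalities that separate two consensus clusters. This rate is attainable in polynomial time, and it is optimal for fixed $\ell$ and $k$. The upper and lower bounds differ by a factor $k\cdot O(\ell)^\ell$ in general, and by $k\cdot2^{O(\ell)}$ when the modalities share their clusters. We leave open whether the factor $|B|!$ in Theorem 2 is needed, and whether an efficient algorithm can match the tolerance to dependence in Theorem 1.

## APPENDIX

## A OMITTED DETAILS FOR SECTION 4

*Proof of Lemma 4.1.* Inner expansion of the sets $Y_b$ gives

$$\sum_b\min\{|Y_b\cap S_a|,|Y_b\setminus S_a|\}\le\partial S_a/\varphi<|S_a|.$$

Hence some $Y_b$ has more than half of its vertices in $S_a$, and different $a$ give different $b$. Call this set $Y_a$. Inner expansion of $S_a$ gives $\min\{|S_a\cap Y_a|,|S_a\setminus Y_a|\}\le\eta|Y_a|$, so $|S_a\setminus Y_a|\le\eta|Y_a|\le4\eta|S_a|$.

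For the count, start with $U=\emptyset$ and repeat the following step $t$ times, stopping if it is impossible. Choose an edge between $(V\setminus S_a)\cup U$ and $S_a\setminus U$ with probability proportional to its weight, and add its endpoint in $S_a\setminus U$ to $U$.

Fix a set $T=S_a\setminus Y_a$ of size $t$. Suppose that $U\subsetneq T$, and put $R=T\setminus U$. For $b\ne a$, the set $R\cap Y_b$ is at most half of $Y_b$. It therefore sends weight at least $\varphi|R\cap Y_b|$ to $Y_b\setminus R\subseteq(V\setminus S_a)\cup U$. So the available edges into $R$ weigh at least $\varphi|R|$.

Every other available edge enters $S_a\cap Y_a$, and these edges weigh at most $\partial S_a+\partial Y_a\le5\epsilon|S_a|$. The step thus stays in $T$ with probability at least

$$\frac{|R|}{|R|+5\eta|S_a|}\ge\frac{|R|}{9\eta|S_a|}.$$

The process outputs $T$ with probability at least $t!/(9\eta|S_a|)^t$, and it does not depend on $T$. Hence there are at most $(9\eta|S_a|)^t/t!$ such sets. Finally, $\binom{|S_a|}t\ge(0.9|S_a|)^t/t!$ because $t\le4\eta|S_a|$. ∎

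*Proof of Theorem 1.* A rival determines a pattern $(D_v)_{v\in V}$, where $D_v$ is the set of modalities in which the label of $v$ changes. For $v\in\mathcal C_s$ we have $D_v\in\mathcal D_s\cup\{\emptyset\}$. If a pattern occurs, each set $\{v\in S^{(i)}_a:i\in D_v\}$ is among those counted by Lemma 4.1.

By (A2), we may fix the graphs and then permute every cluster of every graph uniformly and independently. A given pattern therefore occurs with probability at most $\prod_v\prod_{i\in D_v}(10\eta_i)$. Summing over patterns,

$$\mathbb E\,2^\Delta\le\prod_s\Big(1+2\sum_{D\in\mathcal D_s}\prod_{i\in D}(10\eta_i)\Big)^{|\mathcal C_s|}\le e^{2\mathcal W}.$$

The second statement follows from the variational inequality $\mathbb E_Qf\le\ln\mathbb E_Pe^f+\mathrm{KL}(Q\|P)$ with $f=\Delta\ln2$. ∎

## B OMITTED DETAILS FOR SECTIONS 3 AND 5

In B.1–B.4 we scale so that $\varphi=1$. Let $X$ be a uniformly random subset of $S$ of size $\delta|S|$. Any $j$ distinct vertices all lie in $X$ with probability at most $\delta^j$. Hence, for distinct $v_i\in S$ and $\alpha_i,\alpha_i'\ge0$,

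$$\mathbb E\prod_i\big(\alpha_i+\alpha_i'\mathbf 1_X(v_i)\big)\le\prod_i(\alpha_i+\alpha_i'\delta).\tag{3}$$

### B.1 Proof of Lemma 3.2

Let $\Pi$ project onto the bottom $\kappa$ eigenvectors of $L$. Applying $(x-y)^2\le2x^2+2y^2$ to the cut edges gives $\Gamma^\top L\Gamma\preceq2\epsilon I$. Since $L\succeq\lambda_{\kappa+1}(I-\Pi)$, Lemma 3.1 applies with $\gamma=2c_0$. It returns disjoint sets with $|\tilde S_a\triangle S_a|\le|S_a|/40$.

By a minimum cut computation, find the inclusion-minimal minimiser $Y_a$ of $f_a(Y)=\partial Y+|Y\triangle\tilde S_a|/2$. Put $T=Y_a\triangle S_a$. The inequality $f_a(Y_a)\le f_a(S_a)$ gives

$$|T|\le2\eta|S_a|+|S_a|/20\le n/(4\kappa),\qquad\partial Y_a\le\partial S_a+|T|/2.$$

By (1), $|T|\le\partial T\le\partial Y_a+\partial S_a\le2\eta|S_a|+|T|/2$. Thus $|T|\le4\eta|S_a|$.

For $a\ne b$, posimodularity of the cut function and disjointness of $\tilde S_a,\tilde S_b$ give

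$$f_a(Y_a\setminus Y_b)+f_b(Y_b\setminus Y_a)\le f_a(Y_a)+f_b(Y_b).$$

Both sets on the left are therefore minimisers, so $Y_a\cap Y_b=\emptyset$ by minimality. Set $\tau=a$ on $Y_a$ and $\tau=\perp$ elsewhere. ∎

### B.2 Proof of Lemma 5.2

**Trimming at all scales.** Write $S=S_b$ and $\mathrm{out}(H)=w(H,V\setminus S)$. For $K\in\{\frac12,1,2,\dots\}$, let $H_K$ maximise

$$F_K(H)=\mathrm{out}(H)-K\big(w(H,S\setminus H)-|H|/2\big)$$

over the sets $H\subseteq S$ with $|H|\le|S|/2$, and let $f(K)$ be the maximum. The bracket is at least $|H|/2$. Hence $0\le f(K)\le\eta|S|$ and, for $K\geq1$,

$$f(K/2)\ge F_{K/2}(H_K)\ge f(K)+K|H_K|/4.$$

Summing gives $\sum_{K\ge1}K|H_K|\le4\eta|S|$. Let $K(v)$ be the least $K\ge1$ with $v\notin H_K$. If $K(v)>1$ then $v\in H_{K(v)/2}$, which proves $\sum_{v:K(v)>1}K(v)\le8\eta|S|$.

Fix $v$, and put $K=K(v)$, $U=S\setminus H_K$ and $g(P)=w(P,U\setminus P)$. For non-empty $P\subseteq U$ with $|P|\le N$, the set $H_K\cup P$ has at most $|S|/2$ vertices. The inequality $F_K(H_K\cup P)\le F_K(H_K)$ reads

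$$g(P)\ge|P|/2+w(P,H_K)+\mathrm{out}(P)/K.$$

Since $\partial P=g(P)+w(P,H_K)+\mathrm{out}(P)$, we obtain

$$g(P)\ge1/2,\qquad\partial P\le2K\,g(P).\tag{4}$$

**Survival.** Let $y(\pi)$ be the probability that the subtree of a node carrying $\pi$ contains a sequence of length $N$. Then $q_K(v,\Sigma)\ge y((v))$, and $y=1$ at length $N$. At smaller lengths,

$$y(\pi)=1-e^{-z}\ge\frac z{1+z},\qquad z=\sum_u\nu(\pi,u)\,y(\pi u).$$

By the Cauchy–Schwarz inequality, every probability vector $p'$ satisfies

$$\frac1{y(\pi)}\le1+\sum_{u:\,p'(u)>0}\frac{p'(u)^2}{\nu(\pi,u)\,y(\pi u)}.\tag{5}$$

Consider the random sequence in $U$ that starts at $v$ and appends $u\in U\setminus P_j$ with probability $p(\pi,u)=w(P_j,u)/g(P_j)$. Its law does not depend on $X$ or $\Sigma$. By Markov's inequality, except with probability $2\delta$ over $X$, its first step avoids $X$ with probability at least $1/2$. Assume this holds.

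At the root, apply (5) with $p'$ equal to $p$ conditioned on avoiding $X$, so that $p'\le2p$. At all later nodes take $p'=p$. Writing $p_i$ and $\nu_i$ for the values at step $i$, we get

$$\frac1{y((v))}\le1+4\sum_{j=1}^{N-1}\mathbb E_p\Big[\mathbf 1\{v_2\notin X\}\prod_{i=1}^j\frac{p_i}{\nu_i}\Big].$$

If $v_2\notin X$ then $\Lambda_1(v_2)=4K$, and telescoping gives

$$\prod_{i=1}^j\frac{p_i}{\nu_i}=\frac1{4\mu_j}\prod_{i=1}^j\frac{\partial P_i}{g(P_i)}\prod_{i=2}^j\frac1{\Lambda_i(v_{i+1})}.$$

The number $\mu_j$ equals $K$ or some $\partial P_i$. In both cases (4) gives $\mu_j^{-1}\prod_{i\le j}\partial P_i/g(P_i)\le2(2K)^{j-1}$. Moreover, $2K/\Lambda_i(u)\le\frac12+16K\mathbf 1_X(u)$ for $u\in S$ and $i\ge2$. So, for every $\Sigma\supseteq S\setminus X$,

$$\frac1{y((v))}\le1+2\Psi(X),\qquad\Psi(X)=\sum_{j=1}^{N-1}\mathbb E_p\prod_{i=2}^j\Big(\frac12+16K\mathbf 1_X(v_{i+1})\Big).$$

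We may assume that $x=16K\delta\le1/4$, as otherwise the claim is vacuous. We have $\Psi(\emptyset)\le2$ and $\Psi(X)\ge\Psi(\emptyset)$. By (3),

$$\mathbb E\big[\Psi(X)-\Psi(\emptyset)\big]\le\frac1{1/2-x}-2\le128K\delta .$$

Hence $\Psi(X)\le4$ except with probability $64K\delta$, and then $y((v))\ge1/9$. The two exceptional events have total probability at most $66K\delta$. ∎

### B.3 Proof of Lemma 5.3

The *growth process* from $v$ appends $u\notin P_j$ with probability $w(P_j,u)/\partial P_j$. We write $\mathbb P_v$ and $\mathbb E_v$ for its law and expectation. The following inequality lets us avoid any dependence on the degrees.

**Lemma B.1.** *For every $S\subseteq V$ and $j\le N$,*

$$\sum_{v\in S}\mathbb E_v\big[\beta_j\,\mathbf 1\{P_j\subseteq S,\ v_{j+1}\notin S\}\big]\le2^j\,\partial S.$$

*Proof.* Define $T_j(u)=\sum_{v\in V}\mathbb E_v[\mathbf 1\{u\in P_j\}\,\beta_j/\partial P_j]$. Conditioning on the first $j$ vertices bounds the left side by $\sum_{u\in S}w(u,V\setminus S)\,T_j(u)$. We prove by induction that $T_j(u)\le2^j-1$.

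Let $Q$ minimise $\partial Q$ among the sets of at most $j$ vertices that contain $u$. The starting points $v\in Q$ contribute at most $j$ to $T_j(u)$, because $\beta_j\le\partial P_j$.

If $v\notin Q$ and $u\in P_j$, then some $i<j$ has $P_i\cap Q=\emptyset$ and $v_{i+1}\in Q$. The choice of $Q$ gives $\partial P_j\ge\partial Q$, so $\beta_j/\partial P_j\le\beta_i/\partial Q$. Given such a $P_i$, the next vertex lies in $Q$ with probability $\sum_{u'\in P_i}w(u',Q)/\partial P_i$. Therefore

$$T_j(u)\le j+\sum_{i=1}^{j-1}\sum_{u'\notin Q}\frac{w(u',Q)}{\partial Q}\,T_i(u')\le j+\sum_{i=1}^{j-1}(2^i-1)=2^j-1.\qquad∎$$

*Proof of Lemma 5.3.* We may assume that $K^*\ge1$. Call a sequence *inner* if it lies in $S_a$, and an *exit* if only its last vertex lies outside $S_a$. A tree without exit nodes has only inner nodes. By Markov's inequality,

$$q_K(v,\Sigma)\le\mathbb E[\#\text{exit nodes}]+\mathbb E[\#\text{inner nodes}]/N.\tag{6}$$

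For $j\ge1$, the expected number of nodes carrying $\pi=(v_1,\dots,v_{j+1})$ is $\prod_{i\le j}\nu_i$. This is at most

$$4\min\{K^*,\beta_j\}\;\mathbb P_v(\pi)\;\xi(v_2)\prod_{i=3}^{j+1}\Big(\frac18+4K^*\xi(v_i)\Big),\tag{7}$$

where $\xi$ is the indicator of $X\cup(V\setminus S_a)$. The bound (7) does not depend on $K$ or $\Sigma$. We multiply it by $\mathbf 1_X(v)$ and average over $X$, using (3) and $\frac18+4K^*\delta\le\frac14$.

An inner sequence contributes at most $\delta\cdot4K^*\delta\cdot4^{1-j}\,\mathbb P_v(\pi)$. Including the root, the inner sequences from $v$ contribute at most $2\delta$.

An exit contributes at most $4\delta\beta_j4^{1-j}\,\mathbb P_v(\pi)$. This is immediate for $j=1$. For $j\ge2$, the factors of $v_2$ and $v_{j+1}$ together contribute at most $5K^*\delta\le1/4$. By Lemma B.1, the exits from all $v\in S_a$ contribute at most

$$4\delta\sum_{j\ge1}4^{1-j}2^j\,\partial S_a=16\delta\,\partial S_a\le16\eta|X|.$$

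By (6) and (2),

$$\mathbb E\sum_{v\in X}\sup_{K,\Sigma}q_K(v,\Sigma)\le16\eta|X|+2|X|/N\le272\eta|X|.$$

Each deceptive vertex contributes at least $1/18$ to this sum. ∎

### B.4 Proof of Lemma 5.1

If the procedure stops in step 1, it makes no error. Otherwise, the random order in step 1 makes the law of $(G,\tau)$ invariant under cluster-preserving permutations, and the later steps do not depend on vertex names. We may therefore fix $(G,\tau)$ and apply a uniformly random cluster-preserving permutation to $\mathcal Z$. This leaves $h=\mathrm{loss}(\mathcal Z)$ unchanged. Let $M$ be the set on which $\tau$ is wrong.

**The failure event.** We declare failure if some large cell has more than $1/8$ of its vertices in $M$, or if some estimate in step 3 errs by more than $1/36$. For a given large cell $Z$, the first event has probability at most $2^{|Z|}(4\eta)^{|Z|/8}\le2^{-|Z|}\le n^{-6}$. By Hoeffding's inequality, $O(\log n)$ simulations make the second event have probability at most $n^{-5}$ overall. So failure has probability at most $2n^{-5}$.

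**Comparison sets.** Let $\Sigma_b^-$ be the union of the large cells with more than $5/8$ of their vertices in $S_b$, and define $\Sigma_b^+$ likewise with $3/8$. Each of these sets meets each cluster in a uniformly random subset of fixed size. Put $m_b=|S_b\setminus\Sigma_b^-|$ and $n_b=|\Sigma_b^+\setminus S_b|$.

A large cell that lies in no $\Sigma_b^-$, or in two of the $\Sigma_b^+$, contributes at least $3/8$ of its size to $h$. Checking each cell gives

$$\sum_bm_b\le3h,\qquad\sum_bn_b\le3h.\tag{8}$$

From now on we count errors only when there is no failure. The fraction of a large cell with $\tau=b$ is then within $1/8$ of its fraction in $S_b$. Hence

$$\Sigma_b^-\subseteq\Sigma_b\subseteq\Sigma_b^+,\qquad|\Sigma_b^+\setminus\Sigma_b|\le o_b,\qquad\sum_bo_b\le24h.\tag{9}$$

For the last bound, a cell is counted for at most three labels, and a counted cell contributes at least $1/8$ of its size to $h$. There are three kinds of wrong labels.

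**Case 1: vertices outside every $\Sigma_b$.** A wrong vertex of this kind in $S_b$ belongs to $M\cap(S_b\setminus\Sigma_b^-)$. This set has expected size at most $4\eta m_b$.

**Case 2: rejected vertices of $\Sigma_b\cap S_b$.** Let $r'$ be their number. They lie in $M\cap S_b$, and Lemmas 3.2 and 5.2 give

$$\sum_{v\in M\cap S_b}K(v)\le12\eta|S_b|\le3072\eta\theta.$$

In particular, these $K(v)$ are at most $n$. Let $J_b$ be the set of $v\in M\cap S_b$ for which the conclusion of Lemma 5.2 fails with $X=S_b\setminus\Sigma_b^-$. Then $\mathbb E|J_b|\le66\cdot12\,\eta m_b$.

A rejected vertex $v\in S_b\setminus J_b$ has $K(v)\ge\mathrm{score}(v)\ge\theta/(r_b+o_b)$. Therefore $r'\le|J_b|+3072\eta(r_b+o_b)$. Since $r_b\le r'+n_b$ and $3072\eta\le1/2$,

$$r'\le2|J_b|+6144\eta(n_b+o_b).$$

**Case 3: vertices of $\Sigma_b\setminus S_b$.** There are at most $n_b$ of them, so assume that $n_b>0$ and put $K^*=2\theta/n_b<n$. Let $W_b$ consist of the vertices of $\Sigma_b\setminus S_b$ that lie in $M$ or have score below $K^*$.

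For $a\ne b$, the set $X=\Sigma_b^+\cap S_a$ has density $\delta\le2\kappa n_b/n$ in $S_a$, so $K^*\delta\le1/32$. A candidate for $b$ in $X$ with score below $K^*$ is deceptive. Summing Lemma 5.3 and $\mathbb E|X\cap M|\le4\eta|X|$ over $a\neq b$ gives

$$\mathbb E\big[|W_b|\,\mathbf 1\{\text{no failure}\}\big]\le5004\eta n_b.$$

We claim that at most $2|W_b|$ vertices of $\Sigma_b\setminus S_b$ get a wrong label. This is clear if $|W_b|\ge n_b/2$. Otherwise, let $r$ be the number of vertices of $\Sigma_b\setminus S_b$ outside $W_b$. They are candidates for $b$ with score at least $K^*$, and (9) gives $r+o_b\ge n_b-|W_b|>n_b/2$. Each therefore satisfies $\mathrm{score}(v)(r+o_b)\ge\theta$. Hence $r_b\ge r$, so all of them are rejected and receive their correct label $\tau(v)$.

Adding the three cases over $b$, and using (8) and (9), bounds the expected number of errors by $O(\eta h)$. ∎

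### B.5 Proof of Theorem 2

Algorithm 1 makes $\ell2^{\ell-1}\le n^2/2$ calls to Refine, so it runs in polynomial time. We analyse an idealised run in which every failing call returns the true labels of its modality. In this run, $\mathcal Z_{A\setminus\{i\}}$ depends only on the graphs in $A\setminus\{i\}$ and the randomness of their calls. It is thus independent of $G^{(i)}$, and Lemma 5.1 applies conditionally on it. The real and idealised runs agree except with probability $n^{-3}$, which adds less than $1/n$ to the expected error.

Call $v$ *bad for $A$* if some $x_i^A(v)$ is wrong. Let $\mathrm{bad}(A)$ be the number of such vertices, with $\mathrm{bad}(\emptyset)=0$. We claim that, relative to any modality,

$$\mathrm{loss}(\mathcal Z_A)\le e([\ell]\setminus A)+2\,\mathrm{bad}(A).\tag{10}$$

For a cell $Z$, let $Z^*$ be the set of vertices whose true labels on $A$ equal the label vector of $Z$. The sets $Z^*$ are disjoint unions of consensus clusters. The sets $Z\setminus Z^*$ partition the bad vertices, and contribute at most $\mathrm{bad}(A)$ to the loss. It remains to account for the sets $Z\cap Z^*$.

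If $Z$ is large, $Z\cap Z^*$ contributes at most the number of vertices of $Z^*$ outside its largest consensus cluster. These numbers sum to at most $e([\ell]\setminus A)$. If $Z$ is small and $Z^*\ne\emptyset$, then $|Z^*|\ge12\log_2n$, so $|Z\cap Z^*|\le|Z^*\setminus Z|$. The sets $Z^*\setminus Z$ are disjoint and consist of bad vertices. This proves (10).

Lemma 5.1 and (10) give

$$\mathbb E\,\mathrm{bad}(A)\le\sum_{i\in A}2C_1\eta_i\Big(e\big(([\ell]\setminus A)\cup\{i\}\big)+\mathbb E\,\mathrm{bad}(A\setminus\{i\})\Big).$$

When we unroll this from $A=[\ell]$, each non-empty set $B$ appears once for each of its $|B|!$ orderings. Since $\mathrm{err}\le\mathrm{bad}([\ell])$, the first inequality of the theorem follows with $C=2C_1\ge1$. The second follows from $e(B)\prod_{i\in B}\eta_i\le\mathcal E$ and $|B|!\le\ell^\ell$.

If all modalities have the same clusters, set $\mathcal Z_0=\{V\}$ and let $\mathcal Z_i$ be the partition given by $\mathrm{Refine}(G^{(i)},\mathcal Z_{i-1})$. We have $\mathrm{loss}(\mathcal Z_0)\le n$. For $i\ge1$, the proof of (10) bounds $\mathrm{loss}(\mathcal Z_i)$ by twice the number of wrong labels. In the idealised run, Lemma 5.1 then bounds the expected final error by $n\prod_i(2C_1\eta_i)$. ∎

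## C OMITTED DETAILS FOR SECTION 6

*Proof of Theorem 3.* Rename the vertices by a uniformly random permutation, and put $D=D(s,t)$.

**The graphs.** For $i\in D$, let $S\supseteq\mathcal C_s$ and $S'\supseteq\mathcal C_t$ be the two relevant clusters of modality $i$. Independently for each $i$, let $M_i$ be the union of uniformly random subsets of $S$ and $S'$ of sizes $\lfloor\eta_i|S|/15\rfloor$ and $\lfloor\eta_i|S'|/15\rfloor$. Since $m\ge32$, both subsets have density at least $\eta_i/30$. For $i\notin D$, put $M_i=\emptyset$.

For every cluster $T$ of modality $i$, place a clique with edge weights $3\varphi_i/|T|$ on $T\setminus M_i$. If $i\in D$ and $T\in\{S,S'\}$, also join $T\setminus M_i$ completely to $M_i$ with the same weights. Given the renaming, these graphs satisfy (A2). They also satisfy (A1):

- If $R\subseteq T$ and $|R|\le|T|/2$, each vertex of $R$ has at least $0.4|T|$ neighbours in $T\setminus R$. So the inner expansion is at least $\varphi_i$.
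- Every cluster $T$ has $\partial T\le3\varphi_i|M_i|\le\epsilon_i|T|$ if $T\in\{S,S'\}$, and $\partial T=0$ otherwise.
- The Laplacian of the subgraph induced by $T$ has second eigenvalue at least $3\varphi_i|T\setminus M_i|/|T|\ge\varphi_i$. Adding the cut edges cannot lower an eigenvalue, so $\lambda_{k_i+1}\ge\varphi_i$.

**Indistinguishable vertices.** Let $F_s=\mathcal C_s\cap\bigcap_{i\in D}M_i$, define $F_t$ likewise, and put $F=F_s\cup F_t$. Each of $|F_s|$ and $|F_t|$ is a sum of negatively correlated indicators with mean at least $m$, so its variance is at most its mean. By Chebyshev's inequality, with probability at least $3/4$,

$$m/2\le|F_s|\le|\mathcal C_s|/10,\qquad m/2\le|F_t|\le|\mathcal C_t|/10.\tag{11}$$

Every permutation of $F$ is an automorphism of all the graphs. Indeed, $F\subseteq M_i$ for $i\in D$, and $F$ lies in a single clique for $i\notin D$. Reveal to the algorithm the sets $M_i$ and $F$, the size $|F_s|$, and all labels outside $F$. This information determines the graphs. Conditionally on it, $F_s$ is a uniformly random subset of $F$ of the given size.

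Suppose that (11) holds, and draw two independent consensus partitions from the conditional law. Corresponding parts share at least $90\%$ of their vertices, so matching them is optimal. The expected distance between the two partitions is therefore

$$\frac{2|F_s||F_t|}{|F|}\ge\min\{|F_s|,|F_t|\}\ge\frac m2.$$

By the triangle inequality, every output has conditional expected error at least $m/4$. Hence $\mathbb E\,\mathrm{err}\ge3m/16\ge m/6$ on average over the renaming, and so for some fixed renaming. ∎
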